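\documentclass[reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\vep}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Isospectral variance profiles]{Isospectral variance profiles for the Laplacian of a generalized Wigner matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Laplacian matrices, Variance profile, Graphon, Inverse spectral problem, Degree distribution}
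\subjclass[2020]{60B20, 05C80, 30E05}

\begin{abstract}
Under Lindeberg's condition, the centered Laplacian of a Wigner matrix whose variance profile converges to a graphon $W$ has a limiting spectral distribution $\nu_W$. We ask whether $\nu_W$ determines the degree distribution of $W$, and whether it reveals that $W$ is multiplicative. Both answers are negative. We construct a multiplicative graphon at which every sufficiently small and smooth correlation between neighboring degrees can be compensated exactly by a change of the degree distribution. This gives an infinite-dimensional family of continuous graphons with the same $\nu_W$ and pairwise different tree densities. Along a curve in the family, the degree distribution and the limiting adjacency spectrum both vary. In the opposite direction, for every non-zero graphon we find the tail of the density of $\nu_W$, and we show that $\nu_W$ determines the maximal degree $D$ and the singular part of the degree distribution on $(D/2,D]$.
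\end{abstract}

\maketitle

\section{Introduction}

The Laplacian of a weighted graph carries the degrees on its diagonal, and its eigenvalues are often used as a proxy for them. When the weights are independent and centered, the diagonal and off-diagonal parts contribute to the bulk of the spectrum on the same scale. It is then unclear whether the information in the diagonal can still be separated from the rest. In this article we study this question for Wigner matrices with a variance profile.

For i.i.d.\ entries, Bryc, Dembo and Jiang \cite{BDJ} identified the limiting spectral distribution of the Laplacian as the free convolution of the semicircle and Gaussian laws. Local statistics in the bulk were obtained in \cite{HL}, and the extreme eigenvalues were treated in \cite{CLO,CLO2}. Chakrabarty, Hazra, den Hollander and Sfragara \cite{CHHS} proved that the limit exists for inhomogeneous Erd\H{o}s--R\'enyi graphs. They described it through free probability when the profile is multiplicative, that is, of the form $r(x)r(y)$. Chatterjee and Hazra \cite{CH} allowed any profile converging to a graphon $W$. They expressed the moments of the limit $\nu_W$ through homomorphism densities of trees, as Zhu \cite{Zhu} had done for the adjacency limit $\mu_W$. Later work covers scale-free percolation \cite{HM} and, by the cavity method, networks with heterogeneous degrees \cite{STSM}.

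Much less is known about going back from the spectrum to the profile. In \cite{CHHS} the weight distribution of a multiplicative model is recovered from the adjacency spectrum, with multiplicativity assumed in advance. Graphons that are isospectral as integral operators are studied in \cite{BKN}, but that is a different spectrum from ours. The moment formula of \cite{CH} shows that $\nu_W$ cannot separate graphons with the same tree densities, which Greb\'ik and Rocha \cite{GR} call fractionally isomorphic. Such graphons also share their degree distribution and their adjacency limit. So the following question remains.
\begin{quote}
Does $\nu_W$ determine the degree distribution of $W$? Does it at least show whether $W$ is multiplicative, up to fractional isomorphism?
\end{quote}
There are reasons to expect a positive answer. The limit $\zeta_W$ of the diagonal part, which appears in \cite[Lemma 5.4]{CH}, determines the degree distribution. The second and fourth moments of $\nu_W$ give the mean and the variance of the degrees. We shall also see that $\nu_W$ and $\zeta_W$ have the same tails up to the universal factor $e$.

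{\bf Main contribution of the article:} We answer both questions negatively. We construct a multiplicative graphon $W_0$ with the following property. Every sufficiently small $C^9$ correlation between the degrees at the two ends of an edge is realized by a continuous graphon $W$ with $\nu_W=\nu_{W_0}$. The isospectral class of $W_0$ therefore contains a family indexed by a function of two variables, no two members of which are fractionally isomorphic. In particular, an assortative, a disassortative and a Chung--Lu type random graph can have the same limiting Laplacian spectrum, but different degree distributions and different adjacency limits. We also prove a restriction valid for all non-zero graphons: two isospectral graphons have the same maximal degree $D$, and the difference of their degree distributions is absolutely continuous on $(D/2,D]$.

Matching finitely many moments is easy, because the equations are triangular. The difficulty is to show that the solution of the infinite system consists of the moments of a positive measure. We continue the Stieltjes transform through the spectrum to a sector of opening $3\pi/2$. If no branch point is met, the linearization of the map from degree distributions to spectra is a Fredholm operator of index zero, and triangularity makes it invertible. A truncated Mittag-Leffler law provides a profile without branch points. Continuation of the Gaussian Stieltjes transform through the real axis was used for another purpose in \cite{BBLS}, and our function spaces are modeled on algebras of Borel sums \cite{MS}.

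{\bf Outline of the article:} Section~\ref{sec:results} contains the setting and the results, and Section~\ref{sec:examples} gives examples. Theorems~\ref{thm:main} and~\ref{thm:twin} are proved in Section~\ref{sec:proof}, and Theorem~\ref{thm:audible} in Section~\ref{sec:audible}. Two technical lemmas are proved in the Appendix.

\section{The setup and the results}\label{sec:results}

\subsection{Laplacian matrix and its limit}
A \emph{kernel} is a bounded, symmetric, measurable function $W:[0,1]^2\to[0,\infty)$. It is a \emph{graphon} if $W\le1$. We also write $W$ for the associated integral operator. The \emph{degree function} is $d=W1$. Its law under Lebesgue measure is the \emph{degree distribution} $\sigma_W$, and its essential supremum is the \emph{maximal degree} $D_W$. For a finite tree $T$ put
\[
t(T,W)=\int\prod_{\{i,j\}\in E(T)}W(x_i,x_j)\prod_{i\in V(T)}dx_i .
\]
Two kernels are \emph{fractionally isomorphic} if these numbers agree for all $T$.

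Let $A_N$ be a real symmetric $N\times N$ matrix with independent centered entries $X_{ij}$, $i\le j$, of variance at most $1$. Assume that the step graphon of the variances converges to $W$ in the cut metric, and that
\[
N^{-2}\sum_{i,j}\mathbb E\big[X_{ij}^2\mathbf 1(|X_{ij}|\ge c\sqrt N)\big]\to0\qquad\text{for every }c>0 .
\]
Let $\Delta_N=A_N-\operatorname{diag}(A_N\mathbf 1)$, and let $Z$ be standard normal. We use the following result \cite[Theorem 2.1 and Section 2.5]{CH}.

\emph{The empirical spectral distribution of $N^{-1/2}\Delta_N$ converges weakly in probability to a symmetric law $\nu_W$, which is determined by its moments. Its $n$-th moment is a sum over the $n$-step walks that traverse a rooted planar tree in depth-first order and are allowed to pause. A walk on $T$ that pauses $n_i$ times at the vertex $i$ contributes}
\begin{equation}\label{eq:walks}
\int\prod_{\{i,j\}\in E(T)}W(x_i,x_j)\prod_{i\in V(T)}d(x_i)^{n_i/2}\,\mathbb E[Z^{n_i}]\,dx_i .
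\end{equation}

The limit $\mu_W$ for $N^{-1/2}A_N$ is obtained by keeping only the walks without pauses \cite[Theorem 3.2]{Zhu}. Multiplying $W$ by $c>0$ dilates both laws by $\sqrt c$, and this defines them for all kernels. We call $W$ and $U$ \emph{isospectral} if $\nu_W=\nu_U$.

\subsection{Graphons with degree correlations}
Let $\sigma$ be a probability measure on $(0,1]$ with quantile function $r$. Its size-biased version is
\[
\eta(da)=\frac{a\,\sigma(da)}{\int b\,\sigma(db)} .
\]
Let $\cH$ be the Banach space of real symmetric functions $H\in C^9([0,1]^2)$ with $H(0,\cdot)=0$. For $H\in\cH$ define
\begin{align}
K(a,b)&=1+H(a,b)-\int H(a,\cdot)\,d\eta-\int H(\cdot,b)\,d\eta+\iint H\,d\eta\,d\eta,\label{eq:K}\\
W_{\sigma,H}(x,y)&=\tfrac12\,r(x)\,r(y)\,K(r(x),r(y)).\label{eq:model}
\end{align}
The condition $H(0,\cdot)=0$ is only a normalization, since adding $h(a)+h(b)$ to $H$ does not change $K$.

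If $\|H\|_\infty\le1/4$, then $W_{\sigma,H}$ is a graphon with degree function $\frac12(\int r)\,r$. Thus $\sigma$ is its degree distribution up to scale. On the same scale, $K(a,b)\eta(da)\eta(db)$ is the joint law of the degrees at the two ends of a random edge. For $H=0$ the graphon is multiplicative.

\subsection{Isospectral deformations}
Our main result is the following.

\begin{theorem}\label{thm:main}
There exist $\delta>0$ and probability measures $\sigma_H$ on $(0,1]$, indexed by $\{H\in\cH:\|H\|_{C^9}<\delta\}$ and continuous in $H$ for the total variation norm, with the following properties. Each $\sigma_H$ has a density that is positive and continuous on $(0,1)$, each $W_H:=W_{\sigma_H,H}$ is a continuous graphon, and:
\begin{enumerate}
\item[(i)] $\nu_{W_H}=\nu_{W_0}$ for all $H$.
\item[(ii)] If $H\ne H'$, then $W_H$ and $W_{H'}$ are not fractionally isomorphic. Only $W_0$ is fractionally isomorphic to a multiplicative graphon.
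\item[(iii)] Let $H(a,b)=\vep ab$, with $\vep$ in a sufficiently small interval around $0$. Then the third moment of $\sigma_{W_H}$ is strictly decreasing in $\vep$, and the sixth moment of $\mu_{W_H}$ is strictly increasing in $\vep$.
\end{enumerate}
\end{theorem}

The next result shows that, near $W_0$, multiplicative graphons represent every isospectral class of the model \eqref{eq:model}, and do so exactly once. Nearness is measured in a Banach space $X$ of signed measures, introduced in Definition~\ref{def:X}. It contains all measures with a density in $C_c^\infty(0,1)$.

\begin{theorem}\label{thm:twin}
Let $\sigma_0$ be the measure of Theorem~\ref{thm:main} for $H=0$. If $\tau\in X$ has total mass zero and $\|\tau\|_X+\|H\|_{C^9}$ is sufficiently small, then $\sigma_0+\tau$ is a probability measure, and $W_{\sigma_0+\tau,H}$ is isospectral to a graphon $\tilde r(x)\tilde r(y)$ with $\tilde r:[0,1]\to[0,1]$ continuous. The law of $\tilde r$ is unique.
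\end{theorem}

\begin{remark}
Both theorems are local, and $\sigma_0$ is specially constructed. We do not claim that every multiplicative graphon can be deformed in this way. The degrees in our examples accumulate at $0$, and we do not know whether this can be avoided.
\end{remark}

\subsection{What the limit determines}
Let $\zeta_W$ be the law of $\sqrt{d(x)}\,Z$, where $x$ is uniform on $[0,1]$ and independent of $Z$. The integral in \eqref{eq:tail} below is its density away from $0$.

\begin{theorem}\label{thm:audible}
Let $W$ be a graphon that is not almost everywhere zero.
\begin{enumerate}
\item[(i)] Outside a bounded interval $\nu_W$ has an analytic density $p_W$, and as $|\lambda|\to\infty$,
\begin{equation}\label{eq:tail}
p_W(\lambda)=\big(e+O(\lambda^{-2})\big)\int_{\{d>0\}}\frac{e^{-\lambda^2/(2d(x))}}{\sqrt{2\pi d(x)}}\,dx .
\end{equation}
\item[(ii)] If $U$ is a graphon with $\nu_U=\nu_W$, then $D_U=D_W=:D$, and $\sigma_U-\sigma_W$ is absolutely continuous on $(D/2,D]$.
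\end{enumerate}
\end{theorem}

For constant $W$, the factor $e$ corresponds to the shift between the largest eigenvalue and the largest diagonal entry found in \cite{CLO}.

\section{Some examples}\label{sec:examples}

\subsection{Inhomogeneous Erd\H{o}s--R\'enyi graphs}
Let $f$ be a continuous graphon, and let $\rho_N\to0$ with $N\rho_N\to\infty$. Join $i$ and $j$ independently with probability $\rho_Nf(i/N,j/N)$. After centering and division by $\sqrt{N\rho_N}$, the Laplacian and the adjacency matrix have the limits $\nu_f$ and $\mu_f$; see \cite[Theorems 1.1 and 1.2]{CHHS} and \cite[Section 3.1]{CH}. The graphons in Theorem~\ref{thm:main}(iii) have rank at most two:
\[
f_\vep(x,y)=\tfrac12\,r_\vep(x)r_\vep(y)\big[1+\vep(r_\vep(x)-\bar a)(r_\vep(y)-\bar a)\big],\qquad \bar a=\frac{\int r_\vep^2}{\int r_\vep}.
\]
The correlation between neighboring degrees has the sign of $\vep$, and $\vep=0$ gives a Chung--Lu type graph. These random graphs have one and the same limiting Laplacian spectrum, while their adjacency limits are pairwise different.

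\subsection{Small components}
Given any graphon $W$, put a rescaled copy of $W$ on $[0,1-\theta]^2$, a rescaled copy of $f_\vep$ on $(1-\theta,1]^2$, and zero elsewhere. By \eqref{eq:walks}, the Laplacian limit is $(1-\theta)\nu_{(1-\theta)W}+\theta\nu_{\theta f_\vep}$. It does not depend on $\vep$, whereas the third moment of the degrees does. Letting $\theta\to0$, we see that the graphons whose degree distribution is not determined by the Laplacian limit are dense in $L^1$.

\subsection{Singular degree distributions}
Suppose that $\sigma_W$ is singular and carried by $(D_W/2,D_W]$. This includes every stochastic block model in which the largest expected degree is less than twice the smallest. By Theorem~\ref{thm:audible}(ii), any graphon $U$ isospectral to $W$ satisfies $\sigma_U\ge\sigma_W$, and hence $\sigma_U=\sigma_W$. No block structure is assumed for $U$.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:twin}}\label{sec:proof}

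\subsection{Preparatory lemmas}
We rotate the spectral parameter and use the Stieltjes transform in the form
\[
S_W(w)=\int\frac{\nu_W(d\lambda)}{w+i\lambda},\qquad \Re w>0 .
\]
For $a>0$ define the entire function
\[
R_a(z)=\int_0^\infty e^{-tz-at^2/2}\,dt ,
\]
and put $R_0(z)=1/z$. For $\Re z>0$ we have $R_a(z)=\mathbb E(z+i\sqrt aZ)^{-1}$. Directly from the definition,
\begin{equation}\label{eq:R}
R_a(z)+R_a(-z)=\sqrt{2\pi/a}\;e^{z^2/(2a)},\qquad aR_a'(z)=zR_a(z)-1,\qquad R_{a/\lambda^2}(z)=\lambda R_a(\lambda z)\quad(\lambda>0).
\end{equation}
For $\Re z\ge0$, scaling and integration by parts give
\begin{equation}\label{eq:asym}
|R_a^{(k)}(z)|\le \frac{C_k}{(|z|+\sqrt a)^{k+1}},\qquad
R_a(z)=\sum_{n<N}\frac{(2n-1)!!\,(-a)^n}{z^{2n+1}}+O\Big(\frac{a^N}{|z|^{2N+1}}\Big),
\end{equation}
and the expansion may be differentiated termwise. For $\Re z<0$ the exponential term in \eqref{eq:R} must be added to the expansion. Finally, the substitution $t\mapsto t-u$ shows that for all $w,u\in\mathbb C$,
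\begin{equation}\label{eq:shift}
R_a(w+au)=e^{wu+au^2/2}R_a(w)-u\int_0^1e^{\theta wu+a(\theta-\theta^2/2)u^2}\,d\theta .
\end{equation}

The first lemma is a form of the quadratic vector equation \cite{AEK} with a Gaussian diagonal term.

\begin{lemma}\label{lem:qve}
Let $W$ be a kernel and $w>\sqrt{D_W}$. The equation
\begin{equation}\label{eq:qve}
v(x)=R_{d(x)}\big(w+(Wv)(x)\big)
\end{equation}
has a unique bounded non-negative solution, and $\int v=S_W(w)$. The moments of $\nu_W$ of orders $2$, $4$ and $6$ are
\begin{equation}\label{eq:moments}
2\int d,\qquad 9\int d^2,\qquad 44\int d^3+12\int d\cdot Wd .
\end{equation}
\end{lemma}

\begin{proof}
For $\Re w>0$, the right side of \eqref{eq:qve} preserves the set $\{v\in L^\infty:\Re v\ge0\}$. On this set it is bounded by $1/\Re w$ and has Lipschitz constant at most $D_W/(\Re w)^2$. This gives existence and uniqueness. By Vitali's theorem, the integrals of the iterates started from $0$ converge on $\{\Re w>0\}$ to a holomorphic function $S$. We have $\Re S\ge0$ and $wS(w)\to1$ as $w\to+\infty$, so $S$ is the transform of a probability measure.

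Repeated substitution of \eqref{eq:asym} into \eqref{eq:qve} gives an asymptotic expansion $wv\sim c=\sum_kc_k(x)y^k$ in $y=-w^{-2}$. The coefficients are determined by
\[
c=\sum_{n\ge0}(2n-1)!!\,d^ny^n\,(1-yWc)^{-2n-1}.
\]
The walks in \eqref{eq:walks}, with the root variable fixed, obey the same recursion: $2n$ pauses at the root separate $2n+1$ strings of excursions. By the Hamburger--Nevanlinna theorem \cite[Theorem 3.2.1]{Ak}, the asymptotic expansion of a Stieltjes transform gives the moments of its measure. Hence $S=S_W$. The recursion yields $c_1=2d$, $c_2=2Wd+7d^2$ and $c_3=Wc_2+10\,d\cdot Wd+37d^3$, and \eqref{eq:moments} follows.
\end{proof}

We now introduce the function spaces. Let
\[
\Sigma=\{w\neq0:|\arg w|<3\pi/4\},\qquad \Gamma=\{w\ne0:\pi/4<\arg w<3\pi/4\},\qquad \xi=-w^2/2 .
\]
Then $\pm\Gamma\subset\Sigma$, and $w\mapsto\xi$ maps $\Gamma$ onto the right half-plane. For $h$ holomorphic on a sector $\Omega$ put
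\[
|h|_{p,\Omega}=\sup_{w\in\Omega}\,(1+|w|)^p\Big(|h(w)|+\frac{|h'(w)|}{|w|^{-1/2}+|w|}\Big),
\]
so that $|gh|_{p+q,\Omega}\le|g|_{p,\Omega}|h|_{q,\Omega}$. Let $\cB$ and $\cM$ be the real Banach spaces of holomorphic functions on $\Sigma$ that are real on $(0,\infty)$ and have finite norms
\[
\|h\|_\cB=|h|_{0,\Sigma}+\big|e^{\xi}(h(w)-h(-w))\big|_{2,\Gamma},\qquad
\|h\|_\cM=|h|_{1,\Sigma}+\big|e^{\xi}(h(w)+h(-w))\big|_{3,\Gamma}.
\]
We have the identities
\begin{equation}\label{eq:leibniz}
\begin{aligned}
(gh)(w)\pm(gh)(-w)&=\big(g(w)-g(-w)\big)h(w)+g(-w)\big(h(w)\pm h(-w)\big),\\
(gh)(w)-(gh)(-w)&=\big(g(w)+g(-w)\big)h(w)-g(-w)\big(h(w)+h(-w)\big).
\end{aligned}
\end{equation}
They show that $\cB$ is a unital Banach algebra and that the products $\cB\times\cM\to\cM$ and $\cM\times\cM\to\cB$ are bounded. Multiplication by $w$ is bounded from $\cM$ to $\cB$. If $g\in\cB$ and $\inf_\Sigma|g|>0$, then $1/g\in\cB$.

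\begin{definition}\label{def:X}
For a finite signed measure $\tau$ on $(0,1]$ let
\[
\cR\tau(w)=\int R_a(w)\,\tau(da),\qquad \hat\tau(\xi)=\int a^{-1/2}e^{-\xi(1/a-1)}\,\tau(da).
\]
The space $X$ consists of those $\tau$ for which
\[
\|\tau\|_X=\sup_{\Re\xi>0}\,(1+|\xi|)^{3/2}\Big(|\hat\tau(\xi)|+\frac{|\hat\tau'(\xi)|}{1+|\xi|^{-3/4}}\Big)<\infty .
\]
\end{definition}

Integration by parts shows that densities in $C_c^\infty(0,1)$ belong to $X$. We write $q\tau$ for the measure $q(a)\tau(da)$, and we put
\[
\sigma_*(da)=\tfrac2\pi\,a^{-1/2}(1-a)^{1/2}\,da .
\]
This probability measure will be used to keep our perturbations positive. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:spaces}
\leavevmode
\begin{enumerate}
\item[(a)] The map $\cR:X\to\cM$ is an isomorphism of Banach spaces. Every $\tau\in X$ has a continuous density on $(0,1]$, and $|\tau|\le C\|\tau\|_X\,\sigma_*$.
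\item[(b)] We have $\|q\tau\|_X\le C\|q\|_{C^3[0,1]}\|\tau\|_X$. The bilinear map $(h,\tau)\mapsto\int h(a)R_a\,\tau(da)$ is bounded from $C^5([0,1];\cB)\times X$ to $\cM$.
\item[(c)] We have $a\sigma_*\in X$ and $w\cR\sigma_*\in\cB$. The norm $|w\cR\tau-\int d\tau|_{2,\Sigma}$ is finite for $\tau=\sigma_*$, and it is at most $C\|\tau\|_X$ for $\tau\in X$.
\item[(d)] If $g\in\cB$ and $|g|_{1,\Sigma}<\infty$, then $\tau\mapsto g\,\cR(a\tau)$ is compact from $X$ to $\cM$.
\end{enumerate}
\end{lemma}

Let $\cU=C^6([0,1];\cM)$, and regard $\cM$ as the subspace of functions that are constant in $a$. For $u\in\cU$ define a function of $w$ by
\[
\Psi(u,\tau)=\int R_a\big(w+a\,u(a)\big)\,\tau(da).
\]

\begin{lemma}\label{lem:Psi}
The map $u\mapsto\Psi(u,\cdot)$ is smooth from $\cU$ to the bounded operators $X\to\cM$. The map $u\mapsto\Psi(u,\sigma_*)-\cR\sigma_*$ is smooth from $\cU$ to $\cM$. For $u\in\cM$, the operator $\tau\mapsto\Psi(u,\tau)-e^{wu}\cR\tau$ is compact from $X$ to $\cM$.
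\end{lemma}

\begin{proof}
Write \eqref{eq:shift} as $R_a(w+au(a))=E_u(a)R_a-N_u(a)$. By the product rules, $E_u\in C^6([0,1];\cB)$ and $N_u\in\cU$ are given by everywhere convergent power series in $u$. Lemma~\ref{lem:spaces}(b) gives the first claim. Next,
\[
\Psi(u,\sigma_*)-\cR\sigma_*=u(0)\,\frac{e^{wu(0)}-1}{wu(0)}\;w\cR\sigma_*+\int\frac{E_u(a)-E_u(0)}{a}\,R_a\,(a\sigma_*)(da)-\int N_u\,d\sigma_* .
\]
The difference quotient lies in $C^5([0,1];\cB)$, so the second claim follows from parts (b) and (c). For $u\in\cM$,
\[
\Psi(u,\tau)-e^{wu}\cR\tau=\sum_{k\ge1}e^{wu}\frac{u^{2k}}{2^kk!}\,\cR(a^k\tau)-\int N_u\,d\tau .
\]
The series converges in operator norm, and its terms are compact by part (d). The last term is a norm limit of finite rank operators, since $a\mapsto N_u(a)$ is continuous.
\end{proof}

\subsection{Existence of a stable measure}
For a multiplicative kernel, \eqref{eq:qve} reduces to the scalar equation $u=\Psi(u,\eta)$, where $\eta$ is the size-biased degree distribution. We need an $\eta$ for which the solution has no branch point in $\overline\Sigma$.

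\begin{definition}
A probability measure $\eta\in X$ is \emph{stable} if there is $u\in\cM$ with $u=\Psi(u,\eta)$ and $\inf_\Sigma|1-Q|>0$, where
\begin{equation}\label{eq:Q}
Q=\int aR_a'(w+au)\,\eta(da)=wu+u\,\Psi(u,a\eta)-1\in\cB .
\end{equation}
\end{definition}

\begin{prop}\label{prop:stable}
There is a stable measure $\eta_1$ with a density in $C_c^\infty(0,1)$.
\end{prop}

Fix $\beta=3/5$. We start from the Mittag-Leffler law on $(0,\infty)$, whose Laplace transform is $(1+s^\beta)^{-1}$ \cite{Pillai}. By Stieltjes inversion its density is
\[
p(a)=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{e^{-ta}\,t^\beta}{|1+t^\beta e^{i\pi\beta}|^2}\,dt,\qquad\text{so that}\qquad |p^{(k)}(a)|\le C_k\,a^{-1-k}\min(a^\beta,a^{-\beta}).
\]
The inequality $\beta>1/2$ makes $a^{-1/2}p(a)$ integrable. The inequality $\beta<2/3$ will provide an invariant sector. Choose a non-negative $\psi\in C_c^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}\psi(2^{-j}a)=1$, and put $p_j(a)=\psi(2^{-j}a)p(a)$. In the rest of this subsection $u$ also denotes a complex variable. The following estimates are proved in the Appendix.

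\begin{lemma}\label{lem:dyadic}
\leavevmode
\begin{enumerate}
\item[(a)] We have $|R_a(w+au)|\le Ca^{-1/2}$ for all $a>0$, locally uniformly in $(w,u)\in\overline\Sigma\times\Sigma$.
\item[(b)] Let $q$ be smooth and supported in a fixed compact subset of $(0,\infty)$. For large $w\in\overline\Sigma$ and $|wu-1|\le1/10$,
\[
\Big|\int\big(1-wR_a(w+au)\big)q(a)\,da\Big|\le C\|q\|_{C^2}\,|w|^{-2}.
\]
\item[(c)] Let $w\in\overline\Sigma$ and $|wu-1|\le1/10$. If $\Re u\ge0$ or $2^j\Re (u^2)\le1$, then
\[
\Big|\int\big(1-wR_a(w+au)\big)p_j(a)\,da\Big|\le C\,2^{-\beta|j|}\min(1,2^j|w|^{-2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
\textbf{Part 1: The Mittag-Leffler law.}
Let $\Phi_\infty(w,u)=\int R_a(w+au)p(a)\,da$. By Lemma~\ref{lem:dyadic}(a), this function is continuous on $\overline\Sigma\times\Sigma$, holomorphic in $u$, and holomorphic in $w\in\Sigma$. For $w,u>0$, Fubini's theorem gives
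\begin{equation}\label{eq:Theta}
w\Phi_\infty(w,u)=\Theta(w,wu),\qquad \Theta(w,F)=\int_0^\infty\frac{e^{-t}\,dt}{1+w^{-2\beta}(tF+t^2/2)^\beta}.
\end{equation}
We solve $F=\Theta(w,F)$ by iterating a holomorphic self-map, as in the approach to subordination of \cite{BB}.

For $|\arg w|<4\pi/5$, let $A_w$ be the closed sector between the arguments $0$ and $2\beta\arg w$. Its opening is less than $24\pi/25$. If $\arg w>0$ and $F\in A_w$, then $w^{-2\beta}(tF+t^2/2)^\beta$ is non-zero and has argument in $[-2\beta\arg w,0)$. The denominator in \eqref{eq:Theta} therefore has argument in $(-2\beta\arg w,0)$ and modulus at least $\sin(\pi/25)$. Thus $\Theta(w,\cdot)$ maps $A_w$ into a bounded subset of its interior. The case $\arg w<0$ is symmetric.

The iterates started from $F=1$ are holomorphic and uniformly bounded on $\{|\arg w|<4\pi/5\}$. For large real $w$ they converge, because $\Theta(w,\cdot)$ is then a contraction of $[1/2,1]$. By Vitali's theorem they converge everywhere to a holomorphic fixed point $F(w)\in A_w$. For non-real $w$ this point is interior, and the Schwarz--Pick lemma gives $|\partial_F\Theta|<1$ there. For $w>0$ we have $\partial_F\Theta<0$.

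Put $u_\infty(w)=F(w)/w$. For $\arg w>0$ its argument lies strictly between $-\arg w$ and $\frac15\arg w$. Hence $u_\infty(w)\in\Sigma$ for all $w\in\overline\Sigma\setminus\{0\}$. The identity \eqref{eq:Theta} continues analytically along the graph of $u_\infty$, and we obtain
\begin{equation}\label{eq:uinf}
u_\infty=\Phi_\infty(w,u_\infty),\qquad \partial_u\Phi_\infty(w,u_\infty)\ne1 .
\end{equation}
For $w\ge0$, the function $\Phi_\infty(w,\cdot)$ is positive on $(0,\infty)$ and has a negative derivative there, so it has exactly one positive fixed point. The implicit function theorem at $w=0$ gives a continuous solution for small $w\in\overline\Sigma$. This solution is holomorphic in $\Sigma$ and positive for $w\ge0$, so it equals $u_\infty$. Thus \eqref{eq:uinf} extends continuously to $w=0$, with $u_\infty(0)>0$.

As $w\to\infty$ in $\overline\Sigma$, we have $\partial_F\Theta\to0$ uniformly for $|F-1|\le1/20$, and
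\[
F(w)=1-\kappa w^{-2\beta}+O(|w|^{-4\beta}),\qquad \kappa=\int_0^\infty e^{-t}(t+t^2/2)^\beta dt>0 .
\]
It follows that $2\gamma:=\inf_{\overline\Sigma}|1-\partial_u\Phi_\infty(w,u_\infty)|$ is positive. We claim that, for small $c>0$ and all $w\in\overline\Sigma$, the disc
\[
\mathbb D_w=\{u:|u-u_\infty(w)|\le c(1+|w|)^{-1-2\beta}\}
\]
lies in $\Sigma$, and that on it $\partial_u\Phi_\infty$ stays within $\gamma$ of its value at the center. For bounded $w$ this follows by compactness. For large $w$, only the inclusion for $|\arg w|\ge5\pi/8$ needs an argument. If $5\pi/8\le\arg w\le3\pi/4$, then
\[
\Im F(w)\ge\tfrac12\kappa\sin(\pi/10)\,|w|^{-2\beta}.
\]
So $wu$ has a small positive argument for $u\in\mathbb D_w$, and hence $u\in\Sigma$. The other sign of $\arg w$ is symmetric. The claim implies
\begin{equation}\label{eq:lower}
|u-\Phi_\infty(w,u)|\ge\gamma\,|u-u_\infty(w)|,\qquad u\in\mathbb D_w .
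\end{equation}

\textbf{Part 2: Truncation.}
Normalize $\sum_{|j|\le n}p_j$ to a probability density. The normalizing factor is $1+O(2^{-\beta n})$. Let $\Phi_n(w,u)$ be the integral of $R_a(w+au)$ against this density. It is entire in $(w,u)$.

First let $|w|^2\le2^{0.9n}$. Uniformly in such $w\in\overline\Sigma$ and in $u\in\mathbb D_w$,
\[
(1+|w|)^{1+2\beta}\,|\Phi_n(w,u)-\Phi_\infty(w,u)|\to0\qquad\text{as }n\to\infty .
\]
For bounded $w$ this follows from Lemma~\ref{lem:dyadic}(a). For large $w$, Lemma~\ref{lem:dyadic}(c) applies to every $j$, because $u\in\Sigma$. It gives $|w\Phi_n-w\Phi_\infty|\le C2^{-\beta n}$, which suffices. By \eqref{eq:lower} and Rouch\'e's theorem, for large $n$ the map $\Phi_n(w,\cdot)$ has exactly one fixed point in $\mathbb D_w$. It lies in the concentric disc of half the radius, and Cauchy's estimate gives $|1-\partial_u\Phi_n|\ge\gamma/2$ there.

Next let $|w|^2\ge2^{0.8n}$, and consider the disc $\mathbb D_w'=\{u:|wu-1|\le B|w|^{-2\beta}\}$, with $B$ fixed and $n$ large. Let $u\in\mathbb D'_w$. If $|\arg w|\le\pi/4$, then $\Re u>0$. Otherwise $\Re(w^{-2})\le0$, and
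\[
\Re(u^2)\le3B|w|^{-2-2\beta}\le3B\,2^{-1.28n}\le2^{-n}.
\]
So Lemma~\ref{lem:dyadic}(c) applies for $|j|\le n$. Summing over $j$, we get $|w\Phi_n-1|\le C_1|w|^{-2\beta}$ on $\mathbb D_w'$, with $C_1$ independent of $B$ and $n$. Choose $B\ge4C_1$ so large that $\mathbb D_w\subset\mathbb D_w'$ for large $w$. Then there is exactly one fixed point in $\mathbb D_w'$, and Cauchy's estimate gives $|\partial_u\Phi_n|\le1/3$ there.

The two fixed points agree where both are defined. By uniqueness and the implicit function theorem, they form a function $u(w)$ that is real for $w>0$ and extends holomorphically near every point of $\overline\Sigma$. Fix such an $n$. By \eqref{eq:R}, pushing the measure forward by $a\mapsto a/\lambda^2$ replaces $u(w)$ by $\lambda u(\lambda w)$. For large $\lambda$ we obtain a probability measure $\eta_1$ with a density in $C_c^\infty(0,1)$. With $\Phi(w,u)=\int R_a(w+au)\,\eta_1(da)$, the rescaled solution satisfies
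\[
u=\Phi(w,u),\qquad \inf_{\overline\Sigma}|1-\partial_u\Phi(w,u(w))|>0,\qquad wu(w)\to1\ \text{ as }w\to\infty .
\]

\textbf{Part 3: The solution belongs to $\cM$.}
Only large $w$ has to be considered. Note that $\partial_w\Phi$ is the $u$-derivative of the corresponding integral for $\eta_1/a$. Lemma~\ref{lem:dyadic}(b) and Cauchy's estimate in $u$ therefore give
\[
\partial_u\Phi,\ \partial_w\Phi=O(|w|^{-2}),\qquad \partial_u^2\Phi,\ \partial_u\partial_w\Phi=O(|w|^{-1})\qquad\text{for }|wu-1|\le1/20 .
\]
Hence $u'=O(|w|^{-2})$ and $|u|_{1,\Sigma}<\infty$. For $w\in\Gamma$ put $u_+=u(w)$ and $u_-=-u(-w)$. By \eqref{eq:R},
\[
e^\xi(u_+-u_-)(1-q)=\int\sqrt{2\pi/a}\;e^{-\xi(1/a-1)}\,e^{wu_-+au_-^2/2}\,\eta_1(da),
\]
where $q$ is the average of $\partial_u\Phi(w,\cdot)$ over the segment $[u_-,u_+]$. Both $q$ and $q'$ tend to $0$. Integration by parts in $a$ shows that the right side and its derivative decay faster than any power of $|w|$. Thus $u\in\cM$.
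\end{proof}

\subsection{The linearized problem}
For $\eta\in X$ and $H\in\cH$ define $K$ by \eqref{eq:K}, and consider the equation
\begin{equation}\label{eq:u}
u(a)=\Psi\big(u,K(a,\cdot)\eta\big),\qquad 0\le a\le1 .
\end{equation}
Since $K\in C^9$, Lemma~\ref{lem:spaces}(b) shows that $a\mapsto K(a,\cdot)\eta$ belongs to $C^6([0,1];X)$. By Lemma~\ref{lem:Psi}, the right side of \eqref{eq:u} is a smooth $\cU$-valued function of $(u,\eta,H)$.

Proposition~\ref{prop:stable} provides a solution at $(\eta,H)=(\eta_1,0)$. There the $u$-derivative of the right side is a bounded operator $\Lambda:\cU\to\cM$, which acts on $\cM$ as multiplication by $Q$. So $I-\Lambda$ has the inverse $I+(1-Q)^{-1}\Lambda$. The implicit function theorem gives a smooth solution $u(\eta,H)\in\cU$ near $(\eta_1,0)$. By \eqref{eq:u}, $u(\eta,0)\in\cM$.

Let $\sigma_1\in X$ be the probability measure proportional to $\eta_1/a$, and set
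\[
\sigma_0=(1-\theta)\sigma_1+\theta\sigma_*,\qquad m=\int a\,d\sigma_0,\qquad \eta_0=a\sigma_0/m .
\]
By Lemma~\ref{lem:spaces}(c), $\eta_0\to\eta_1$ in $X$ as $\theta\to0$. Fix $\theta>0$ so small that $u_0=u(\eta_0,0)$ is defined and $1-Q_0$ is invertible in $\cB$, where $Q_0$ is given by \eqref{eq:Q}. For small $\tau\in X$, Lemma~\ref{lem:spaces}(a) gives
\begin{equation}\label{eq:positive}
\sigma_0+\tau\ge\tfrac12\theta\,\sigma_* .
\end{equation}
Let $\eta_\tau\in X$ be the size-biased version of $\sigma_0+\tau$. We put no constraint on the total mass of $\tau$. By Lemma~\ref{lem:Psi},
\[
\cS(\tau,H)=\Psi\big(u(\eta_\tau,H),\sigma_0+\tau\big)-\cR\sigma_0
\]
is a smooth map from a neighborhood of the origin in $X\times\cH$ to $\cM$.

\begin{prop}\label{prop:iso}
The derivative $T=\partial_\tau\cS(0,0):X\to\cM$ is an isomorphism.
\end{prop}

\begin{proof}
Derivatives may be computed pointwise in $w$. Differentiating \eqref{eq:u} and the definition of $\cS$, we find
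\begin{equation}\label{eq:T}
T\tau=\Psi(u_0,\tau)+\frac{P}{1-Q_0}\,\Psi(u_0,\dot\eta),\qquad \dot\eta=\frac1m\Big(a\tau-\eta_0\int a\,d\tau\Big),
\end{equation}
where, by \eqref{eq:R},
\[
P=\int aR_a'(w+au_0)\,\sigma_0(da)=w\Psi(u_0,\sigma_0)-1+mu_0^2 .
\]
By Lemmas~\ref{lem:Psi} and~\ref{lem:spaces}(a), $\Psi(u_0,\sigma_0)$ is the image under $\cR$ of a measure in $\sigma_0+X$. That measure has mass one, because $w\Psi(u_0,\sigma_0)\to1$ as $w\to+\infty$. Lemma~\ref{lem:spaces}(c) now gives $P\in\cB$ and $|P|_{2,\Sigma}<\infty$. By Lemmas~\ref{lem:Psi} and~\ref{lem:spaces}(d), $T$ differs from the isomorphism $e^{wu_0}\cR$ by a compact operator. So $T$ is Fredholm of index zero, and it suffices to show that it is injective.

Let $w\to+\infty$. Then $wu_0\to1$, $Q_0\to0$ and $w^2P\to-m$. We also have
\[
R_a(w+au_0)=\frac1w\int_0^\infty e^{-t}\exp\Big(-\frac{a\,(t\,wu_0+t^2/2)}{w^2}\Big)dt .
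\]
If the moments of $\tau$ of order less than $k$ vanish, Taylor's formula yields
\begin{equation}\label{eq:leading}
\Psi(u_0,\tau)=\frac{(-1)^k}{w^{2k+1}}\Big(y_k\int a^k\,d\tau+o(1)\Big),\qquad y_k=\frac1{k!}\int_0^\infty e^{-t}(t+t^2/2)^k\,dt>0 .
\end{equation}
Suppose that $\tau\ne0$, and let $k\ge0$ be the order of its first non-zero moment. Since $\dot\eta$ has mass zero, the second term in \eqref{eq:T} is $O(w^{-5})$. Hence $T\tau\ne0$ if $k\le1$. If $k\ge2$, then $\dot\eta=a\tau/m$, and \eqref{eq:leading} gives
\[
(-1)^kw^{2k+1}\,T\tau\longrightarrow(y_k+y_{k-1})\int a^k\,d\tau\ne0 .\qedhere
\]
\end{proof}

\subsection{Completion of the proofs}
We first interpret $\cS$. Let $(\tau,H)$ be small, and write $\sigma=\sigma_0+\tau$ and $u=u(\eta_\tau,H)$. The total mass of $\sigma$ is the limit of $w\Psi(u,\sigma)$ as $w\to+\infty$, so it is determined by $\cS(\tau,H)$. Suppose that this mass is one. By \eqref{eq:positive}, $\sigma$ has a positive continuous density on $(0,1)$. Its quantile function $r$ is therefore continuous, and so is $W_{\sigma,H}$.

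The kernel $\widetilde W=2W_{\sigma,H}/\int r$ has degree function $r$. For large $w>0$, the function
\[
v(x)=R_{r(x)}\big(w+r(x)\,u(r(x))\big)
\]
is positive and bounded, and \eqref{eq:u} says that $(\widetilde Wv)(x)=r(x)\,u(r(x))$. By Lemma~\ref{lem:qve},
\[
S_{\widetilde W}=\cS(\tau,H)+\cR\sigma_0 .
\]
Thus $\cS(\tau,H)$ determines $\nu_{\widetilde W}$. It then determines $\int r$ by \eqref{eq:moments}, and hence also $\nu_{W_{\sigma,H}}$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition~\ref{prop:iso} and the implicit function theorem, there is a smooth map $H\mapsto\tau(H)$, defined near $0$, with $\tau(0)=0$ and $\cS(\tau(H),H)=\cS(0,0)$. Put $\sigma_H=\sigma_0+\tau(H)$. The preceding discussion proves (i) and the regularity claims. It also shows that $\int a\,d\sigma_H=m$ for all $H$.

For (ii), note that the numbers $\iint W(x,y)d(x)^jd(y)^k\,dx\,dy$ are tree densities. For $W_H$ they determine the measure $K(a,b)\eta(da)\eta(db)$. They therefore determine its marginal $\eta$, which has full support, and the continuous function $K$. Finally,
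\[
H(a,b)=K(a,b)-K(a,0)-K(0,b)+K(0,0).
\]
If $W_H$ has the tree densities of a multiplicative graphon, then this measure is a product, so that $K=1$ and $H=0$.

For (iii), let $\eta_\vep$ be the size-biased version of $\sigma_H$, with mean $\bar a$. By (i) and \eqref{eq:moments}, $\bar a$ does not depend on $\vep$. We have $K=1+\vep(a-\bar a)(b-\bar a)$, so the kernel $\widetilde W$ satisfies
\[
\int d\cdot\widetilde Wd=m\big(\bar a^2+\vep\operatorname{Var}(\eta_\vep)^2\big).
\]
This is a smooth function of $\vep$ with a positive derivative at $0$. By \eqref{eq:moments}, $44\int d^3+12\int d\cdot\widetilde Wd$ is constant, so $\int d^3$ is strictly decreasing near $\vep=0$. The sixth moment of $\mu_{\widetilde W}$ is
\[
2\int d^3+3\int d\cdot\widetilde Wd=\text{const}+\frac{27}{11}\int d\cdot\widetilde Wd ,
\]
which is strictly increasing. Since $W_H=\frac m2\widetilde W$, the claim follows.
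\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:twin}]
By the inverse function theorem, for small $(\tau,H)$ there is a small $\tau'\in X$ with $\cS(\tau',0)=\cS(\tau,H)$. Then $W_{\sigma_0+\tau',0}$ is the required graphon.

For uniqueness, let $W=\tilde r\otimes\tilde r$ be non-zero, and let $G$ be a tree with $k$ edges. Then
\[
t(G,W)=\Big(\int d\Big)^{-k}\prod_{i\in V(G)}\int d^{\deg i}.
\]
Only the star has a vertex of degree $k$, and it occurs in \eqref{eq:walks} with a positive coefficient. So the $2k$-th moment of $\nu_W$ is a positive multiple of $\int d^k$ plus a function of the lower moments of $d$. By induction, $\nu_W$ determines the law of $d=\tilde r\int\tilde r$, and hence the law of $\tilde r$.
\end{proof}

\section{Proof of Theorem \ref{thm:audible}}\label{sec:audible}

After scaling, we may assume that $W$ is a kernel with $D_W=1$.

\textbf{Part 1: Continuation.}
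For $L\ge4$ let
\[
\Gamma_L=\{w\in\Gamma:\Re\xi>L\log(2+|\Im\xi|)\},\qquad \Omega=\Gamma_L\cup(-\Gamma_L)\cup\{\Re w>0,\ |w|^2>L\}.
\]
The set $\Omega$ is connected, and $|w|^2>L$ on it. Put $\omega(w)=|e^{-\xi}|$ on $\pm\Gamma_L$ and $\omega(w)=0$ elsewhere. Then $\omega\le C|w|^{-4}$.

Let $0\le a\le1$, $w\in\Omega$, $|u|\le2/|w|$ and $z=w+au$. The expansions \eqref{eq:asym} of $R_a(z)$ and $R_a'(z)$ hold with additional errors $O(\omega)$ and $O(|w|\omega)$, respectively. Indeed, on $\pm\Gamma_L$ the exponential term in \eqref{eq:R} is controlled by $a^{-3/2}|e^{-\xi/a}|\le|e^{-\xi}|$. At other points of $\Omega$ this term is present only when $0<\Re w\le2/|w|$, and then it decays faster than any power of $|w|$. The constants do not depend on $L$.

For large $L$, the right side of \eqref{eq:qve} is therefore a contraction of the ball $\|v\|_\infty\le2/|w|$. Its fixed point $v(x,w)$ is holomorphic in $w\in\Omega$ and positive for real $w$. By Lemma~\ref{lem:qve}, $\int v$ continues $S_W$ to $\Omega$.

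Call a function $f(x,w)$ on $[0,1]\times\Gamma_L$ \emph{expandable} if there are bounded measurable functions $f_j$ such that, for every $N$ and uniformly in $x$,
\[
f(x,w)=\sum_{0\le j<N}f_j(x)w^{-j}+O\big(|w|^{-N}+|we^{-\xi}|\big).
\]
This property is preserved by sums, products, exponentials and the operators $W$ and $\mathbf 1_{\{d>0\}}d^{-1}W$. Put $v_+=v(\cdot,w)$ and $v_-=-v(\cdot,-w)$. Repeated substitution in \eqref{eq:qve} shows that $wv_\pm$ are expandable and equal to $1+O(|w|^{-2})$.

\textbf{Part 2: The jump.}
By \eqref{eq:R},
\[
v_+-v_-=q\,W(v_+-v_-)+E,\qquad E=\mathbf 1_{\{d>0\}}\sqrt{2\pi/d}\;e^{-\xi/d}\,e^{wu+du^2/2},\qquad u=d^{-1}Wv_- .
\]
Here $q(x)$ is the average of $R_{d(x)}'$ over the segment from $w+Wv_-(x)$ to $w+Wv_+(x)$. It is expandable and is $O(|w|^{-2})$. We solve this equation by a Neumann series and use the symmetry of $W$. The result is
\begin{equation}\label{eq:jump}
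S_W(w)+S_W(-w)=\int_{\{d>0\}}\sqrt{2\pi/d(x)}\;e^{-\xi/d(x)}f(x,w)\,dx,\qquad f=e^{wu+du^2/2}\sum_{n\ge0}(Wq)^n1 .
\end{equation}
The function $f$ is expandable, and $f=e+O(|w|^{-2})$ on $\{d>0\}$. At $w=i\lambda$ the left side of \eqref{eq:jump} equals $2\pi p_W(\lambda)$ by Stieltjes inversion. This proves (i). Undoing the scaling, we get $\lambda^{-2}\log p_W(\lambda)\to-1/(2D_W)$, so $\nu_W$ determines $D_W$.

\textbf{Part 3: The singular part.}
Let $\nu_U=\nu_W$, with $D_U=D_W=1$. We use the logarithmic contours from the Paley--Wiener theorem for singular supports \cite[Section 7.3]{Hor}.

Let $\chi_W$ be the image of $\mathbf 1_{\{d>0\}}d(x)^{-1/2}dx$ under $x\mapsto1/d(x)$, and define $\chi_U$ in the same way. For $j\ge1$, the function $w^{-j}=(i\sqrt{2\xi})^{-j}$ is the Laplace transform of a multiple of $s^{j/2-1}$. Expand $f$ to order $N$ in \eqref{eq:jump}, for $W$ and for $U$, and subtract. We obtain an absolutely continuous complex measure $\alpha_N$ on $[0,\infty)$ such that $\chi=e(\chi_W-\chi_U)+\alpha_N$ satisfies $\int e^{-s}|\chi|(ds)<\infty$ and
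\[
\mathcal L\chi(\xi):=\int e^{-\xi s}\chi(ds)=O\big(|\xi|^{-N/2}+|\xi|^{1/2}e^{-2\Re\xi}\big)\qquad\text{for }\Re\xi>L\log(2+|\Im\xi|).
\]

Fix $b\in(0,2)$. Choose $L'>L$ with $L'(2-b)>2$, and then choose $N>2L'b+4$. For $\varphi\in C_c^\infty(0,b)$, Fourier inversion gives
\[
\int\varphi\,d\chi=\frac1{2\pi i}\int_{\Re\xi=1}\mathcal L\chi(\xi)\Big(\int e^{\xi s}\varphi(s)\,ds\Big)d\xi .
\]
The inner integral is $O(|\xi|^{-n}e^{b\Re\xi})$ for every $n$, and $\mathcal L\chi$ is bounded on $\{\Re\xi\ge1\}$. So the contour can be moved to $\Re\xi=L'\log(2+|\Im\xi|)$. This yields
\[
\Big|\int\varphi\,d\chi\Big|\le C\|\varphi\|_{L^1}\int_{\mathbb R}(2+|y|)^{L'b}\big((2+|y|)^{-N/2}+(2+|y|)^{1/2-2L'}\big)dy\le C'\|\varphi\|_{L^1}.
\]
Hence $\chi$, and with it $\chi_W-\chi_U$, is absolutely continuous on $(0,b)$. Since $b<2$ was arbitrary, $\sigma_W-\sigma_U$ is absolutely continuous on $(1/2,1]$. \qed

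\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:spaces}]
(a) For $w\in\Gamma$, \eqref{eq:R} gives
\[
J(w):=\cR\tau(w)+\cR\tau(-w)=\sqrt{2\pi}\,e^{-\xi}\,\hat\tau(\xi).
\]
Since $d\xi/dw=-w$, the norms $\|\tau\|_X$ and $|e^\xi J|_{3,\Gamma}$ are equivalent. For $w>0$, the formula $R_a(w)=\mathbb E[w/(w^2+aZ^2)]$ reads
\[
\cR\tau(w)=\frac1\pi\int_0^\infty\frac{J(itw)}{1+t^2}\,dt .
\]
This extends to $\Re w\ge0$ if we integrate along the ray $\arg t=-\frac34\arg w$. On that ray $|1+t^2|\ge c(1+|t|^2)$, and for $\|\tau\|_X\le1$,
\[
|J(itw)|\le Ce^{-c|tw|^2},\qquad |J'(itw)|\le C|tw|^{-1/2}.
\]
Hence $|\cR\tau|\le C(1+|w|)^{-1}$ and $|(\cR\tau)'|\le C|w|^{-1/2}$ for $\Re w\ge0$. On the rest of $\Sigma$ we use the reflection $\cR\tau(w)=J(w)-\cR\tau(-w)$, the bound $|e^{-\xi}|_{0,\Gamma}<\infty$ and complex conjugation. So $\|\cR\tau\|_\cM$ is equivalent to $\|\tau\|_X$.

Conversely, let $\|h\|_\cM\le1$, and put $G(\xi)=(2\pi)^{-1/2}e^\xi(h(w)+h(-w))$. This function obeys the bounds in the definition of $\|\cdot\|_X$. Thus
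\[
f(s)=\frac1{2\pi i}\int_{\Re\xi=c}e^{\xi s}G(\xi)\,d\xi
\]
is real, continuous and independent of $c>0$. It vanishes for $s\le0$ and has Laplace transform $G$. Taking $c=1/s$ gives $|f(s)|\le Cs^{1/2}$, and one integration by parts gives $|f(s)|\le C/s$. Therefore $|f(s)|\le Cs^{1/2}(1+s)^{-3/2}$. The measure $\tau(da)=a^{-3/2}f(1/a-1)\,da$ then satisfies $|\tau|\le C\sigma_*$ and $\hat\tau=G$. The function $h-\cR\tau$ is odd on $\Gamma\cup(-\Gamma)$, so it extends holomorphically to $\mathbb C\setminus\{0\}$. It is $O((1+|w|)^{-1})$, and hence zero by Liouville's theorem. Since $\hat\tau$ determines $\tau$, this proves (a).

(b) We have
\[
\widehat{a\tau}(\xi)=\int_0^\infty e^{-t}\,\hat\tau(\xi+t)\,dt,\qquad |\xi+t|\ge\max(|\xi|,t).\tag{$*$}
\]
So multiplication by $a$ is bounded on $X$. Now let $\|q\|_{C^3}\le1$, and write $q(a)=q(0)+q'(0)a+g(1/a-1)$. Then $|g^{(k)}(s)|\le C(1+s)^{-2}$ for $k\le3$. Extend $g$ to a $C^3$ function on $\mathbb R$ that vanishes for $s<-1$. We get $g(s)=\int\phi(y)e^{-iys}dy$ with $|\phi(y)|\le C(1+|y|)^{-3}$. The corresponding part of $\widehat{q\tau}(\xi)$ is $\int\phi(y)\hat\tau(\xi+iy)\,dy$. The required bound follows from
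\[
(1+|\xi+iy|)^{-3/2}\le\frac{(1+|y|)^{3/2}}{(1+|\xi|)^{3/2}},\qquad \sup_{\Re\xi>0}\int\frac{1+|\xi+iy|^{-3/4}}{(1+|y|)^{3/2}}\,dy<\infty .
\]
For the bilinear map, extend $h$ to a $2\pi$-periodic $C^5$ function. Its $n$-th Fourier coefficients are $O(n^{-5})$ in $\cB$, while multiplication by $\cos na$ or $\sin na$ has norm $O(n^3)$ on $X$. Summing the Fourier series proves the claim.

(c) The substitution $1/a-1=t/\xi$ and analytic continuation give
\[
\hat\sigma_*(\xi)=\frac2\pi\int_0^\infty e^{-t}\,t^{1/2}(\xi+t)^{-3/2}\,dt .
\]
Hence $|\hat\sigma_*|+|\xi\hat\sigma_*'|\le C\min(|\xi|^{-1/4},|\xi|^{-3/2})$. By $(*)$ we get $a\sigma_*\in X$, and we also get $|w\hat\sigma_*|_{2,\Gamma}<\infty$. By \eqref{eq:asym}, the function $wR_a(w)-1$ has norm at most $Ca^{-1/4}$ in $|\cdot|_{2,\{\Re w>0\}}$, and $a^{-1/4}$ is $\sigma_*$-integrable. This gives the remaining bounds on the right half-plane, both for $\sigma_*$ and for $\tau\in X$. The reflection used in (a) extends them to $\Sigma$.

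(d) It suffices to prove compactness on the hyperplane $\int a\,d\tau=0$. Let $\|\tau\|_X\le1$ and $h=\cR(a\tau)$. By \eqref{eq:leibniz},
\[
\|gh\|_\cM\le C\Big(|h|_{1,\Sigma}+\big|e^\xi(h(w)+h(-w))\big|_{2,\Gamma}\Big).
\]
By (a)--(c), both norms on the right stay bounded when their indices are raised to $3$. So the contribution of large $w$ is uniformly small. By \eqref{eq:R}, $h'=w\cR\tau-\int d\tau$. Thus $h$, $h'$ and $h''$ are uniformly bounded on bounded subsets of $\Sigma$, and the Arzel\`a--Ascoli theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dyadic}]
Write $z=w+au$.

(a) By \eqref{eq:R} and \eqref{eq:asym}, it suffices to show that $\Re(z^2)\le Ca$ whenever $\Re z<0$. For large $a$ we have $z/a\in\Sigma$, and so $\Re(z^2)\le0$. For bounded $a$ the claim is clear if $\Re(w^2)\le0$. Otherwise $\Re w>0$, and $\Re(z^2)\le(\Re z)^2\le a^2|u|^2$.

(b) Here $z=w+O(|w|^{-1})$. By \eqref{eq:asym}, $1-wR_a(z)$ is $O(|w|^{-2})$, apart from the term
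\[
-w\sqrt{2\pi/a}\;e^{w^2/(2a)}\,e^{wu+au^2/2},
\]
which is present when $\Re z<0$. If $|\arg w|\le5\pi/8$, this term is $O(e^{-c|w|^2})$ whenever it is present. If $|\arg w|\ge5\pi/8$, it is present for all $a$ in the support of $q$, and $|e^{w^2/(2a)}|\le1$. Two integrations by parts in $a$ then bound its integral by $C\|q\|_{C^2}|w|^{-3}$.

(c) Replace $(a,w,u)$ by $(2^ja,2^{j/2}w,2^{-j/2}u)$. By \eqref{eq:R} this leaves $wR_a(z)$ and $wu$ unchanged. It turns $p_j$ into a density supported in $[1/2,2]$, with $C^2$ norm at most $C2^{-\beta|j|}$. For $|w|\ge L$, with $L$ large, we apply (b). For $|w|\le L$ we only need $wR_a(z)$ to be bounded. If $\Re u\ge0$, then $|R_a(z)|\le R_a(-L)$. If $\Re(u^2)\le1$, then \eqref{eq:shift} gives $|wR_a(z)|\le C(|wR_a(w)|+|wu|)\le C'$.
\end{proof}

\end{document}
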